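# Computational Limits on Order-Preserving Subgraph Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In subgraph alignment, the subgraph induced by $m$ random vertices of an Erdős–Rényi graph $\mathrm{ER}(n,p)$ is relabeled and must then be located in the graph. With a uniformly random relabeling and $p=1/2$, the problem is conjectured to be intractable for all $m\le n^{1-\varepsilon}$. We ask what happens when the vertices are merely renumbered in increasing order, as they are when a principal submatrix is cut out of an adjacency matrix. We find a computational threshold at $m=n^{2/3+o(1)}$, for every density with $mp\ge\log^4 n$. Exact recovery takes polynomial time once $m\ge c\,(n^2/\log n)^{1/3}$, for any fixed $c>0$. Polynomials of degree of order $\log^2 n$ fail when $m\le n^{2/3-\varepsilon}$, although the solution is unique. For patterns of polylogarithmic average degree, the algorithm matches the limit of logarithmic-degree polynomials up to a constant factor in $m$. If labels are shuffled within blocks of size $b$, the threshold is $m^2\approx n\max\{b,\sqrt m\}$. Below the threshold, we give subexponential-time algorithms and low-degree lower bounds with matching exponents.

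## I. Introduction

Graph alignment seeks a hidden vertex correspondence between two related graphs. Shiu, Cheng and Wang [1] formulated a version in which one graph is much smaller than the other. Their model draws a base graph, extracts a random induced subgraph, and anonymizes it by a uniformly random bijection. They study when brute force can locate the subgraph and ask whether an efficient algorithm can. For small patterns the evidence is negative. At $p=1/2$ the problem is conjectured to be hard for all $m\le n^{1-\varepsilon}$ [2], and low-degree polynomials fail throughout that range [3].

This evidence concerns a thorough anonymization. The usual way of extracting a subgraph is less thorough: one deletes the unwanted rows and columns of the adjacency matrix and numbers the survivors consecutively. The example in Figure 1 of [1] is of this kind, sending $3,4,6,8$ to $1,2,3,4$. The original labels disappear, but their order remains. We ask:

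> *Does the order of the vertices make the subgraph easy to locate, and how much shuffling does it take to hide it again?*

A heuristic suggests the answer. The $i$-th smallest sampled vertex lies within about $w=n/\sqrt m$ of $in/m$, so each pattern vertex has about $w$ candidates. To test a candidate, correlate its row of the base graph with the pattern vertex's row, letting each entry of the latter range over its $w$ possible positions. The signal is $m$ and the noise is $\sqrt{mw}$. These balance at $m=n^{2/3}$. The exponent lies strictly between the $1/2$ of planted clique [4] and the $1$ of uniform anonymization.

Our contributions are as follows.

1. ***Model formulation.*** We let the anonymization shuffle ranks within consecutive blocks of size $b$. The case $b=1$ preserves order, and $b=m$ is the model of [1].
2. ***Computational limits.*** We give algorithms and matching low-degree converses. They place the polynomial-time threshold at $m^2\approx n\max\{b,\sqrt m\}$, so shuffling within blocks of size $\sqrt m$ does not change its exponent. They also give matching exponents for time and degree below the threshold.
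3. ***Proof techniques.*** Both sides are governed by the random walk that records how far the sample drifts from equal spacing. The algorithms enumerate coarse versions of this walk. The converses bound how often two independent copies of it meet.

Our converses are unconditional statements about polynomials. They are evidence of hardness, and are not lower bounds against all algorithms.

### A. Related Work

The revised version of [1] places the information-theoretic threshold at $mh(p)=2\log n$ for sufficiently dense patterns, where $h$ is the binary entropy. We do not use its theorems. Abram et al. [2] proposed the uniformly anonymized problem as a cryptographic assumption. Bogdanov, Jones, Rosen and Zadik [3] proved its low-degree hardness for $p=1/2$ and $m\le n^{1-\varepsilon}$. We adopt their notion of advantage and their two-replica calculation.

The closest work involving order is by Krishnamurthy, Mazumdar, McGregor and Pal [5]. They align the rows of random matrices after row and column deletions, using an averaging test of the same kind as our first filtering round. Their deletion probability is constant, which corresponds to $m=\Theta(n)$. Imamura et al. [6] study order-preserving subgraph isomorphism in the worst case. We know of no earlier average-case algorithm or lower bound for the order-preserving problem when $m/n$ is polynomially small.

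Several of our tools have precedents. Repeated filtering on fresh randomness is used for planted clique in [7]. Our seeded algorithm borrows caterpillars from [8] and many-legged trees from [9]. Trading enumeration time for signal is familiar from sparse PCA [10]. Our sparse converse discards patterns with dense subgraphs, as in [11], [12], and truncating a monomial on its densest part is an idea of Ding, Du and Li [11].

### B. Overview of the Paper

Section II defines the model. Section III states the results, Section IV proves them, and Section V lists open questions. Three auxiliary statements are proved in the appendices.

### C. Notation

Logarithms are natural, and w.h.p. means with probability tending to one as $n\to\infty$. We write $\alpha=m/n$ and $q=1-p$. A graph is identified with its edge set and with its adjacency matrix, and $\bar G_{uv}=G_{uv}-p$. For an edge set $A$, let $V(A)$ be the set of its endpoints and $e_A(X)$ the number of its edges inside $X$. The constants $c,C>0$ may change from line to line. Running times count arithmetic operations.

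## II. Problem Formulation

### A. Block-Shuffled Subgraph Pair Model

Let $b$ divide $m$. We generate $(G,H)\sim\mathcal G(n,m,p,b)$ as follows.

- **Step 1.** Draw $G\sim\mathrm{ER}(n,p)$.
- **Step 2.** Independently draw a uniform $m$-subset $\mathcal S=\{s_1<\dots<s_m\}$ of $[n]$.
- **Step 3.** Split $[m]$ into consecutive blocks of size $b$, and let $\tau$ permute each block uniformly and independently. Put $\phi(i)=s_{\tau(i)}$, and define $H$ on $[m]$ by $H_{ij}=G_{\phi(i)\phi(j)}$.

Thus $|\tau(i)-i|<b$. The graph $H\sim\mathrm{ER}(m,p)$ is independent of $\phi$. Throughout, $m\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. By taking complements we may assume $0<p\le1/2$.

### B. Recovery Criterion and Low-Degree Advantage

An algorithm achieves *exact recovery* if, given $(G,H)$ and the parameters, it outputs $\phi$ w.h.p. This is exact permutation recovery in the sense of [1]. For $b=1$ it is the same as recovering the set $\mathcal S$.

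Following [3], define
$$\mathrm{Adv}_D(H)=\sup_f\frac{\mathbb E[f(G)\mid H]-\mathbb E f(G)}{\sqrt{\operatorname{Var} f(G)}},$$
where $f$ ranges over nonconstant polynomials of degree at most $D$ in the entries of $G$. The best $f$ may depend on $H$ in any way. We say that *degree $D$ fails* if $\mathrm{Adv}_D(H)\to0$ in probability.

Degree $O(\log n)$ is the customary proxy for polynomial time, and degree $n^x$ for time $\exp(n^{x+o(1)})$ [13]. The proxy is not universally valid [14].

## III. Main Results

An *embedding* is an injection $\psi:[m]\to[n]$ with $H_{ij}=G_{\psi(i)\psi(j)}$ for all $i\ne j$.

**Proposition 1.** *Let $mp\ge13\log n$. Then w.h.p. $\phi$ is the only embedding. If $G$ and $H$ are instead drawn independently, w.h.p. there is no embedding.*

The proof is in Appendix A. Under this condition, brute force succeeds for every $b$. Also, any recovery algorithm distinguishes the model from an independent pair, which is the task that $\mathrm{Adv}_D$ measures.

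Our results are expressed through
$$w(D)=\frac nm\,\max\Big\{b,\sqrt{m/D}\Big\}.$$
Informally, this is the number of candidates left for each pattern vertex once the sample has been pinned down at $D$ places.

**Theorem 2 (Achievability by Filtering).** *There is an absolute constant $C_0$ with the following property. Let $mp\ge\log^4n$, and let $D$ be an integer with $\log n\le D=o(m/b)$. If*
$$m\ge C_0\,w(D),$$
*then exact recovery is achievable in time $e^{O(D)}n^{O(1)}$.*

For the next theorem, suppose that
$$m=n^{\beta+o(1)},\quad p=n^{-\gamma+o(1)},\quad b=n^{\theta+o(1)},\qquad 0<\gamma<\beta<1,\quad 0\le\theta\le\beta. \tag{1}$$
For $0\le x<\gamma$ put
$$\varrho(x)=\frac{\beta-x}{\gamma-x},\qquad \nu(x)=1-\beta+\max\Big\{\theta,\frac{\beta-x}2\Big\},$$
so that $w(n^x)=n^{\nu(x)+o(1)}$. The function $\varrho$ increases strictly to infinity and $\nu$ is nonincreasing. Define
$$x^*=\inf\{x\in[0,\gamma):\gamma\varrho(x)>\nu(x)\}.$$

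**Theorem 3 (Achievability by Seeding).** *Under (1), exact recovery is achievable in time $\exp(n^x)$ for every fixed $x>x^*$.*

**Theorem 4 (Converse for All Densities).** *Fix $\delta>0$. If $m\le n^{-\delta}w(1)$, then degree $(\delta\log n)^2/4$ fails.*

**Theorem 5 (Converse for Sparse Patterns).** *Let $\rho=\rho(n)\ge1$ be bounded and let $D\ge1$. If*
$$pD\to0,\qquad mD^{\rho-1}p^\rho\to0,\qquad mD^{\rho-1}=o(w(D)), \tag{2}$$
*then degree $D$ fails.*

These bounds match in the following two senses.

**Theorem 6 (Achievability–Converse Pair for Polynomial Time).** *Let $mp\ge\log^4n$.*

*(i) Let $b=1$.*

- *Achievability: If $m\ge c\,(n^2/\log n)^{1/3}$ for some fixed $c>0$, then exact recovery takes polynomial time.*
- *Converse: If $m\le n^{2/3-\delta}$ for some fixed $\delta>0$, then degree $(\delta\log n)^2/4$ fails. If $mp\le(\log n)^{O(1)}$ and $m=o\big((n^2/\log n)^{1/3}\big)$, then every degree $O(\log n)$ fails.*

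*(ii) Let $b$ be arbitrary.*

- *Achievability: If $m^2\ge C_0\,n\max\{b,\sqrt m\}$, then exact recovery takes polynomial time.*
- *Converse: If $m^2\le n^{1-\delta}\max\{b,\sqrt m\}$ for some fixed $\delta>0$, then degree $(\delta\log n)^2/4$ fails.*

**Theorem 7 (Achievability–Converse Pair for Subexponential Time).** *Under (1), time $\exp(n^x)$ suffices for exact recovery when $x>x^*$, and degree $n^x$ fails when $0\le x<x^*$. For $b=1$ and $\beta<2/3$, the exponent $x^*$ is the smaller root of*
$$x^2-(2-\beta-\gamma)x+\gamma(2-3\beta)=0.$$

**Remark 1.** For comparison, $b=m$ gives $x^*=\gamma(1-\beta)/(1-\gamma)$, which is larger. So the order helps even below $n^{2/3}$. For $b=m$ and $p=1/2$, Theorem 4 recovers the hardness range found in [3].

## IV. Proof of Main Theorems

### A. Guessing the Drift

Let $N(u)=|\mathcal S\cap[u]|$, so that $N(\phi(i))=\tau(i)$. Given an integer $D$, put $\sigma=\sqrt{m/D}$. Cut $[n]$ into $D$ consecutive *segments* whose lengths differ by at most one.

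**Lemma 8.** *Let $\log n\le D\le m$. One can list $e^{O(D)}$ functions, each of the form $\hat N(u)=\alpha u+\mathrm{const}$ on every segment, such that w.h.p. one of them satisfies both of the following.*

*(a) $|\hat N-N|\le15\sigma$ throughout at least half of the segments, which we call good.*

*(b) $|\hat N-N|\le4\sigma\log n$ on all of $[n]$.*

*Moreover, w.h.p. $N$ takes each value at most $4\alpha^{-1}\log n$ times.*

The proof is in Appendix B. Both algorithms try every guess in a list, and accept a resulting map only if it is an embedding. By Proposition 1, it suffices to show that the correct guess yields $\phi$. The correct guess is a function of $\phi$. We therefore condition on a value of $\phi$ for which Lemma 8 holds, which leaves $G\sim\mathrm{ER}(n,p)$.

### B. Proof of Achievability by Filtering

We prove Theorem 2. The guess consists of $\hat N$ and the set of good segments, so there are $e^{O(D)}$ guesses.

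**Step 1: Tiles.** Put
$$\ell=\lceil15\sigma\rceil+b,\qquad \Delta=\lceil4\ell/\alpha\rceil\le70\,w(D).$$
Since $D=o(m/b)$, we have $\ell=o(m/D)$ and $\Delta=o(n/D)$. Pack into the good segments as many disjoint intervals $J=(u,u+\Delta]$ as possible, with $u$ and $u+\Delta$ in the same segment. To each $J$ attach a set $I$ of $\ell$ consecutive integers in $(\hat N(u)+\ell,\ \hat N(u)+3\ell]$.

Lemma 8(a) gives $N(u)+b<i\le N(u+\Delta)-b$ for $i\in I$. Hence $I\subseteq[m]$ and $\phi(I)\subseteq J$. We obtain disjoint *tiles* $(I_r,J_r)$, $1\le r\le R$, with
$$R\ell\ge(1-o(1))\,\frac{n\ell}{2\Delta}\ge \frac m9.$$

Set $\kappa_0=10^5$ and $C_0=2800\kappa_0$, so that $\Delta\le m/(40\kappa_0)$. Then $\ell\le\alpha\Delta\le n^{-\varepsilon}m$, and so $R\ge n^\varepsilon/9$.

Let $t^*=\lceil\log_2\log n\rceil$. Form disjoint groups of tiles indexed by $t=0,\dots,t^*+1$, where group $t$ has $\lfloor R/2^{t+2}\rfloor$ tiles. The remaining tiles, at least half of all, form the *reserve*. Let $m_t\ge m/(40\cdot2^t)$ be the number of pattern vertices in group $t$. Put $\kappa_t=2^t\kappa_0$ and $\lambda_t=m_t/\kappa_t$. Then
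$$\Delta\le4^t\lambda_t,\qquad \lambda_t\ge cm/\log^2n. \tag{3}$$

**Step 2: Filtering.** We give each pattern vertex $i$ of group $t$ a list $L_i$ contained in the interval $J_r$ of its tile, and maintain the invariant
$$|L_i|\le\lambda_t\ \text{ for all } i,\qquad \phi(i)\in L_i\ \text{ for at least } m_t/2 \text{ vertices } i. \tag{4}$$
For $t=0$ we take $L_i=J_r$.

Suppose that (4) holds for $t$. For $j\in I_r$ in group $t+1$ and $v\in J_r$, define
$$y_u=\sum_{i:\,u\in L_i}\bar H_{ji},\qquad \Phi(j,v)=\sum_u y_u\bar G_{vu},$$
where $i$ and $u$ range over group $t$. Call $j$ *regular* if
$$\|y\|_2^2\le100\,pq\,m_t\lambda_t\quad\text{and}\quad\|y\|_\infty\le p\lambda_t.$$
Let $L_j=\{v\in J_r:\Phi(j,v)\ge pq\,m_t/4\}$ if $j$ is regular and this set has at most $\lambda_{t+1}$ elements. Otherwise let $L_j=\emptyset$.

This round reads only pairs of $G$ between groups $t$ and $t+1$, which earlier rounds have not read. We condition on the earlier rounds and bound the ways in which $\phi(j)$ can be lost.

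*Regularity.* We have $\mathbb E\|y\|_2^2=pq\sum_i|L_i|\le pq\,m_t\lambda_t$, so the first condition fails with probability at most $0.01$. Each $|y_u|$ is at most the larger of $p\ell$ and the number of neighbors of $j$ in one tile. By (3), $p\lambda_t\ge\max\{7p\ell,\ c\log^2n\}$ for large $n$. The Chernoff bound and a union bound over tiles show that the second condition fails with probability $o(1)$.

*The true candidate.* For $v=\phi(j)$,
$$\Phi(j,v)=\sum_{i:\,\phi(i)\in L_i}\bar G_{v\phi(i)}^{\,2}+\sum_i\sum_{u\in L_i\setminus\{\phi(i)\}}\bar G_{v\phi(i)}\bar G_{vu}.$$
The first sum has mean at least $pq\,m_t/2$ and variance at most $pq\,m_t$. The second has mean zero. Each unordered pair $\{\phi(i),u\}$ occurs in it at most twice, so its variance is at most $2(pq)^2m_t\lambda_t$. Chebyshev's inequality, applied to each sum with deviation $pq\,m_t/8$, gives
$$\Pr\big(\Phi(j,\phi(j))<pq\,m_t/4\big)\le\frac{64}{pq\,m_t}+\frac{128}{\kappa_t}\le0.01.$$

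*False candidates.* Condition on the row of $\phi(j)$, and suppose that $j$ is regular. For $v\ne\phi(j)$, the score is a sum of independent centered terms. Each is at most $2pq\,m_t/\kappa_t$ in absolute value, and the total variance is at most $100(pq\,m_t)^2/\kappa_t$. Bernstein's inequality gives
$$\Pr\big(\Phi(j,v)\ge pq\,m_t/4\big)\le e^{-\kappa_t/4000}. \tag{5}$$
By (3) and Markov's inequality, more than $\lambda_{t+1}/2$ false candidates pass with probability at most $2\cdot4^{t+1}e^{-25\cdot2^t}\le0.01$.

Altogether, $\phi(j)\in L_j$ with probability at least $0.9$. Different tiles of group $t+1$ read disjoint sets of pairs, so they are independent. There are at least $n^{\varepsilon/2}$ of them. By Hoeffding's inequality, (4) holds for $t+1$ except with probability $\exp(-cn^{\varepsilon/2})$.

**Step 3: Completion.** In the last round $\kappa_{t^*}\ge\kappa_0\log n$. By (5), w.h.p. no list of group $t^*+1$ contains a false candidate. The nonempty lists therefore reveal $\phi$ on a set $Z$ with $|Z|\ge cm/\log n$.

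The pairs between $\phi(Z)$ and the reserve have not been read. Two given base vertices of the reserve have the same neighborhood in $\phi(Z)$ with probability
$$(p^2+q^2)^{|Z|}\le e^{-p|Z|}\le n^{-3}.$$
So w.h.p. comparing neighborhoods reveals $\phi$ on the set $F$ of reserve pattern vertices.

The set $\phi(F)$ does not depend on $G$ and has at least $m/18$ elements. The same bound shows that w.h.p. all vertices outside $\phi(F)$ have distinct neighborhoods in it. This reveals the rest of $\phi$. Each guess takes polynomial time. ∎

### C. Proof of Achievability by Seeding

We prove Theorem 3. Choose $x_0\in(x^*,\min\{x,\gamma\})$ such that $\lambda=\varrho(x_0)-1>0$ is rational. Choose a positive integer $T$ such that $\lambda T$ is an integer, and put
$$c_0=\min\{\gamma,\ \gamma(1+\lambda)-\nu(x_0)\}>0.$$
Take $x_1=x_0+\delta<\min\{x,\gamma\}$, where $0<\delta\lambda T<\min\{x_0,c_0/2\}$. Since $\beta-\gamma=\lambda(\gamma-x_0)$, the numbers
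$$a_t:=t(\beta-\gamma)-\lfloor\lambda t\rfloor(\gamma-x_1)=(\gamma-x_0)(\lambda t-\lfloor\lambda t\rfloor)+\delta\lfloor\lambda t\rfloor$$
satisfy
$$0<a_t<\gamma\quad(1\le t\le T),\qquad a_T<c_0/2. \tag{6}$$
Finally, let $Q=\lceil10/c_0\rceil$.

**The algorithm.** Guess $\hat N$ from Lemma 8 with $D=\lceil n^{x_0}\rceil$. Also guess $\phi$ on the *seed set* $Z=\{1,\dots,\lceil n^{x_1}\rceil\}$. There are $\exp(O(n^{x_1}\log n))$ guesses. Define the windows
$$W_i=\{u:|\hat N(u)-i|\le b+4\sigma\log n\}.$$
For the correct guess, Lemma 8(b) gives $\phi(i)\in W_i$. It also gives $|N(u)-i|\le b+8\sigma\log n$ on $W_i$. By the last assertion of the lemma, $W:=\max_i|W_i|\le n^{\nu(x_0)+o(1)}$.

A *leg* at $j\notin Z$ is a path $j=j_0,j_1,\dots,j_T$ of non-seed vertices, together with
$$r_t=\lfloor\lambda t\rfloor-\lfloor\lambda(t-1)\rfloor$$
edges from $j_t$ to seeds, for each $t\ge1$. A *spider* at $j$ consists of $Q$ legs whose paths meet only in $j$. A *copy* of a spider is an injection $\psi$ of its path vertices into $[n]\setminus\phi(Z)$ such that $\psi(i)\in W_i$ and, after extending $\psi$ by $\phi$ on the seeds, every edge of the spider maps to an edge of $G$.

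For each $j\notin Z$, the algorithm finds a spider at $j$ in $H$, finds a copy $\psi$ of it, and outputs $\psi(j)$. Spiders have bounded size, so this takes polynomial time per guess. The restriction of $\phi$ is always a copy. It remains to show that spiders exist and that no copy moves the root.

**Spiders exist.** Fix $j$, and split the other non-seed vertices into $QT$ nearly equal parts, $T$ for each leg. For one leg, let $B_0=\{j\}$. Let $B_t$ consist of the vertices of the $t$-th part that have a neighbor in $B_{t-1}$ and at least $r_t$ neighbors in $Z$.

Suppose that $|B_{t-1}|\ge n^{a_{t-1}-o(1)}$, where $a_0=0$. Since $a_{t-1}<\gamma$ and $p|Z|\to0$, the vertices of the $t$-th part join $B_t$ independently, each with probability at least
$$n^{a_{t-1}-\gamma-r_t(\gamma-x_1)-o(1)}=n^{a_t-\beta-o(1)}.$$
As $a_t>0$, the Chernoff bound gives $|B_t|\ge n^{a_t-o(1)}$ except with probability $\exp(-n^{\Omega(1)})$. Tracing back from a vertex of $B_T$ gives a leg. A union bound over $j$ and the $Q$ legs shows that w.h.p. every $j\notin Z$ has a spider.

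**No copy moves the root.** The expected number of spiders in $H$ is at most
$$m\big(m^T|Z|^{\lambda T}p^{T+\lambda T}\big)^Q\le n^{1+Qa_T+o(1)}. \tag{7}$$
Fix a potential spider at $j$ and condition on its edges being present. All other pairs remain independent. Let $X$ be the image of its path vertices under $\phi$, so that $|X|=QT+1$.

Consider a copy with $\psi(j)\ne\phi(j)$. For each leg, let $k\in\{0,\dots,T\}$ be maximal such that $\psi(j_1),\dots,\psi(j_k)\notin X$. These images can be chosen in at most $W^k$ ways. They require $k$ path edges and $\lfloor\lambda k\rfloor$ edges to seeds. If $k<T$, there are at most $|X|$ choices for $\psi(j_{k+1})$, which requires one more path edge.

All these required edges are distinct, because $\psi$ is injective. Each has an endpoint outside $X\cup\phi(Z)$, and so was not conditioned on, unless $k=0$ and $\psi(j)\in X$. In that case $\psi(j)$ lies on at most two path edges of the true spider, because it is not the root. Hence at most two required edges in total were conditioned on. The conditional probability that such a copy exists is therefore at most
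$$n\,p^{-2}\Big(|X|\sum_{k=0}^{T-1}W^kp^{\,k+1+\lfloor\lambda k\rfloor}+W^Tp^{\,T+\lambda T}\Big)^Q.$$
The term with $k=0$ is $p$. Every other term is at most $(Wp^{1+\lambda})^k$ for some $1\le k\le T$. Each term is thus at most $n^{-c_0+o(1)}$, and the whole expression is at most $n^{3-Qc_0+o(1)}$.

Multiplying by (7) and using (6) gives $n^{4-Qc_0/2+o(1)}\to0$. ∎

### D. Proof of Converse Theorems

For $U\subseteq[m]$, let $\mu(U)=\max_\psi\Pr(\phi|_U=\psi)$. The converses use the law of $\phi$ only through the next lemma, proved in Appendix C.

**Lemma 9.** *There is an absolute constant $C$ such that, for $1\le k\le m$,*
$$\sum_{|U|=k}\mu(U)\le\Big(\frac{Cm}{k\,w(k)}\Big)^k.$$

For an edge set $B$, let $\chi_B(G)=\prod_{e\in B}\bar G_e/\sqrt{pq}$. These functions are orthonormal, so
$$\mathrm{Adv}_D(H)^2=\sum_{1\le|B|\le D}\mathbb E[\chi_B(G)\mid H]^2.$$
Given $(H,\phi)$, the pairs of $G$ not contained in $\mathcal S$ are independent and have their original law. Hence
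$$\mathbb E[\chi_B(G)\mid H]=\sum_A\Pr(\phi(A)=B)\,\chi_A(H).$$
Here and below, $A$ and $A'$ range over edge sets on $[m]$ with between $1$ and $D$ edges. With $\phi'$ an independent copy of $\phi$, we obtain
$$\mathrm{Adv}_D(H)^2=\sum_{A,A'}\Pr\big(\phi(A)=\phi'(A')\big)\,\chi_A(H)\chi_{A'}(H). \tag{8}$$
If $\phi(A)=\phi'(A')$, then $\phi|_{V(A)}=\phi'\circ\iota$ for an injection $\iota:V(A)\to[m]$ with $\iota(A)=A'$. Therefore
$$\Pr\big(\phi(A)=\phi'(A')\big)\le\mu(V(A))\cdot\#\{\iota:\iota(A)=A'\}. \tag{9}$$

**Proof of Theorem 4.** Let $D=(\delta\log n)^2/4$, and let $g(k)$ count the graphs on $[k]$ with at most $D$ edges. We claim that
$$g(k)\le e^{3k\sqrt D/2}=n^{3\delta k/4}.$$
For $k\le\sqrt D$ this follows from $g(k)\le2^{k^2/2}$. Otherwise put $z=\sqrt D/k<1$ and use $g(k)\le z^{-D}(1+z)^{k^2/2}\le e^{D/z+zk^2/2}$.

Take expectations in (8). Only the terms with $A=A'$ survive. By (9), Lemma 9 and $w(k)\ge w(1)/\sqrt k$,
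$$\mathbb E\,\mathrm{Adv}_D(H)^2\le\sum_{2\le k\le 2D}\Big(\frac{Cm}{k\,w(k)}\Big)^kk!\,g(k)\le\sum_{k\ge2}\big(C\sqrt{2D}\,n^{-\delta/4}\big)^k\to0.\qquad∎$$

**Proof of Theorem 5.** Constants may depend on the bound for $\rho$. Call an edge set $F$ *sparse* if $e_F(X)\le\rho|X|$ for every vertex set $X$.

*Truncation.* Let $\mathcal E$ be the event that every set of at most $D$ edges of $H$ is sparse. If $\mathcal E$ fails, some $k\le D$ vertices span at least $\rho k$ edges. By (2),
$$\Pr(\mathcal E^c)\le\sum_{1\le k\le D}\Big(\frac{em}k\Big)^k\Big(\frac{ekp}2\Big)^{\rho k}\le\sum_{k\ge1}\big(CmD^{\rho-1}p^\rho\big)^k\to0.$$
Put $\tilde\chi_A=\chi_A(H)\,\mathbf 1\{H\cap A\text{ is sparse}\}$, which equals $\chi_A(H)$ on $\mathcal E$. The right side of (8) remains a sum of squares when $\chi$ is replaced by $\tilde\chi$. Thus (9) gives
$$\mathbb E\big[\mathrm{Adv}_D(H)^2\mathbf 1_{\mathcal E}\big]\le\sum_U\mu(U)\,\Sigma(U),\qquad \Sigma(U)=\sum_{A:\,V(A)=U}\ \sum_{\iota:U\hookrightarrow[m]}\big|\mathbb E\,\tilde\chi_A\tilde\chi_{\iota(A)}\big|. \tag{10}$$
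We will show that $\Sigma(U)\le(Ck^\rho)^k$, where $k=|U|\le2D$.

*Which terms survive.* Fix $A$ and $A'=\iota(A)$, and set
$$K=A\cap A',\qquad t=|A\setminus K|=|A'\setminus K|,\qquad s=k-|V(K)|.$$
We claim that $\mathbb E\,\tilde\chi_A\tilde\chi_{A'}=0$ unless $t\ge\rho s$.

Let $U_0\subseteq U$ maximize $e_A(X)-\rho|X|$ over $X\subseteq U$, and let $A_0$ be the set of edges of $A$ inside $U_0$. For $F\subseteq A$ and $X\subseteq U$, maximality gives
$$e_F(X)-e_F(X\cap U_0)\le e_A(X\cup U_0)-e_A(U_0)\le\rho\,|X\setminus U_0|.$$
So $F$ is sparse if and only if $F\cap A_0$ is sparse, and the indicator in $\tilde\chi_A$ depends only on the pairs in $A_0$. Any pair in $A\setminus(A_0\cup A')$ then contributes an independent factor of mean zero. A nonzero term must therefore have $A\setminus K\subseteq A_0$.

In that case the $s$ vertices of $U\setminus V(K)$ all lie in $U_0$. Removing them from $U_0$ cannot increase the maximized quantity, so they meet at least $\rho s$ edges of $A$. None of these edges is in $K$. This proves the claim.

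*Size of a term.* A pair $e\in A\triangle A'$ contributes $\mathbb E|\chi_e|\le2\sqrt p$. A pair $e\in K$ contributes $\mathbb E[\chi_e^2;\,H_e=1]=q$ when present and $\mathbb E[\chi_e^2;\,H_e=0]=p$ when absent.

Consider a component of $K$ with $z$ vertices and $f$ edges. If $H\cap K$ is sparse, at least $\max\{f-\rho z,0\}$ of these edges are absent. Since $p\le1/z$, the component contributes at most $2^fz^{\rho z-f}$. Let $\Lambda(K)$ be the product of $z^{\rho z-f}$ over the components of $K$. Then
$$\big|\mathbb E\,\tilde\chi_A\tilde\chi_{A'}\big|\le(4p)^t\,2^{|K|}\Lambda(K). \tag{11}$$

*Number of terms.* Given $K$ and $t$, a pair $(A,\iota)$ is specified by four choices: the other $t$ edges of $A$, the subset $\iota^{-1}(K)\subseteq A$, an isomorphism from that subset to $K$, and the images of the remaining $s$ vertices. The number of pairs is at most
$$\binom{\binom k2}{t}\,2^{|K|+t}\,|\mathrm{Aut}(K)|\,m^s. \tag{12}$$

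We sum the product of (11) and (12) first over $t$. Since $8kp\le1$ for large $n$,
$$\sum_{t\ge\rho s}\binom{\binom k2}{t}(8p)^t\le(8kp)^{\rho s}(1+1/k)^{k^2/2}\le(8kp)^{\rho s}e^{k/2}.$$

Next we sum over $K$. A connected graph on $z\le k$ vertices arises from one of at most $4^z$ unlabeled trees by adding some number $j$ of edges. The total of $4^{|K|}\Lambda(K)$ over connected isomorphism classes on $z$ vertices is thus at most
$$4^z\sum_{j\ge0}\binom{\binom z2}{j}4^{z-1+j}z^{\rho z-z+1-j}\le16^ze^{2z}z^{(\rho-1)z+1}\le(Ck^{\rho-1})^z.$$
There are at most $2^y$ ways to write $y$ as a sum of component sizes. The total over all classes on $y=k-s$ vertices is therefore at most $(Ck^{\rho-1})^y$. For each class, the number of its copies in $U$ multiplied by $|\mathrm{Aut}(K)|$ is at most $k^y$. As $mp^\rho\le1$ by (2),
$$\Sigma(U)\le e^{k/2}\sum_{s=0}^k(Ck^\rho)^{k-s}\big(m(8kp)^\rho\big)^s\le(Ck^\rho)^k.$$

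*Conclusion.* Insert this bound and Lemma 9 into (10). Since $w(k)\ge w(D)/\sqrt2$ for $k\le2D$,
$$\mathbb E\big[\mathrm{Adv}_D(H)^2\mathbf 1_{\mathcal E}\big]\le\sum_{k\ge2}\Big(\frac{CmD^{\rho-1}}{w(D)}\Big)^k\to0.\qquad∎$$

### E. Justification for Tight Thresholds

**Proof of Theorem 6.** For (ii), apply Theorem 2 with $D=\lceil\log n\rceil$. The hypothesis gives $m\ge C_0w(1)\ge C_0w(D)$. It also gives $b\le m^2/n\le n^{-\varepsilon}m$, so $D=o(m/b)$. The converse is Theorem 4.

For (i), apply Theorem 2 with $D=\lceil\max\{\log n,\ C_0^2n^2/m^3\}\rceil=O(\log n)$. The first converse follows from Theorem 4, which also gives the second when $m\le\sqrt n$.

It remains to treat $m>\sqrt n$ with $mp\le(\log n)^A$ for a constant $A$, and $D=O(\log n)$. Here $p\le n^{-1/3}$. Take
$$\rho=1+\frac{3(A+1)\log\log n}{\log n}.$$
Then $D^{\rho-1}\to1$ and $mp^\rho\le1/\log n$. Also $m/w(D)=m^{3/2}\sqrt D/n\to0$. So (2) holds. ∎

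**Proof of Theorem 7.** Achievability is Theorem 3. For $0\le x<x^*$, take $D=n^x$ and $\rho=\varrho(x)+\delta$ with $\delta>0$. Then $pD\to0$, and the identity $\gamma\varrho(x)=\beta-x+x\varrho(x)$ gives
$$mD^{\rho-1}p^\rho=n^{-\delta(\gamma-x)+o(1)},\qquad \frac{mD^{\rho-1}}{w(D)}=n^{\gamma\varrho(x)-\nu(x)+\delta x+o(1)}.$$
Since $\gamma\varrho(x)<\nu(x)$, both tend to zero when $\delta$ is small, and Theorem 5 applies.

For $b=1$, the equation $\gamma\varrho(x)=\nu(x)$ rearranges to the stated quadratic. When $\beta<2/3$ the quadratic is positive at $0$ and negative at $\gamma$, so $x^*$ is its smaller root. ∎

## V. Conclusion and Future Research Direction

Renumbering a random subgraph in increasing order does not hide it from efficient algorithms once it has about $n^{2/3}$ vertices. Above that size, restoring low-degree hardness requires shuffling over blocks of about $m^2/n$ ranks, and within a factor $n^{o(1)}$ this is also sufficient.

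Three questions remain open. For dense patterns we have located the threshold only up to a factor $n^{o(1)}$. Our algorithms do not cover patterns of bounded average degree, where exact recovery should be replaced by partial recovery. Finally, it would be valuable to derive hardness below $n^{2/3}$ from a standard average-case assumption by a reduction.

## Appendix A: Proof of Proposition 1

Fix $\phi$ and an injection $\psi$ that differs from it at $k\ge1$ indices. At least $k(m-1)/2$ pairs $e$ contain such an index, and at most $k/2$ of them satisfy $\psi(e)=\phi(e)$. So $\psi$ is an embedding only if at least $k(m-2)/2$ nontrivial equations $G_{\psi(e)}=G_{\phi(e)}$ hold.

Each variable occurs in at most two equations. We can therefore select at least a third of the equations so that no two share a variable. These hold independently, each with probability $p^2+q^2\le e^{-p}$. There are at most $n^{2k}$ choices of $\psi$, so a second embedding exists with probability at most
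$$\sum_{k\ge1}\big(n^2e^{-p(m-2)/6}\big)^k\to0.$$
For independent graphs, the expected number of embeddings is at most $n^me^{-p\binom m2}\to0$. ∎

## Appendix B: Proof of Lemma 8

Let $0=u_0<\dots<u_D=n$ be the endpoints of the segments. Put $X(u)=N(u)-\alpha u$ and
$$M_a=\max_{u_{a-1}\le u\le u_a}|X(u)-X(u_{a-1})|.$$

First let each vertex belong to $\mathcal S$ independently with probability $\alpha$. The $M_a$ are then independent. For $\xi\sim\mathrm{Bern}(\alpha)$ and $|z|\le1$, we have $\mathbb Ee^{z(\xi-\alpha)}\le e^{\alpha z^2}$. Apply Doob's $L^2$ inequality to the submartingales $\exp(\pm(X(u)-X(u_{a-1}))/(2\sigma))$. Since $\sigma\ge1$, this gives
$$\mathbb Ee^{M_a/\sigma}\le8\exp\big(\alpha\lceil n/D\rceil/\sigma^2\big)\le8e^2<e^5.$$
By Markov's inequality, the bounds
$$\sum_aM_a\le7D\sigma,\qquad\max_aM_a\le3\sigma\log n$$
hold except with probability $e^{-2D}+e^5Dn^{-3}=O(n^{-2})$. Also, some interval of length $\lceil3\alpha^{-1}\log n\rceil$ misses $\mathcal S$ with probability at most $n^{-2}$. Conditioning on $|\mathcal S|=m$ multiplies these probabilities by $O(\sqrt m)$, so all three properties hold w.h.p. in our model. The third gives the last assertion of the lemma.

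Let $g_a=\lfloor X(u_a)/\sigma\rfloor$. Then $g_0=0$ and $\sum_a|g_a-g_{a-1}|\le8D$. There are at most $2^D\binom{9D}{D}=e^{O(D)}$ integer sequences with these two properties. For each, list the function equal to $\alpha u+\sigma g_{a-1}$ on $(u_{a-1},u_a]$.

For the true sequence, $|\hat N-N|\le M_a+\sigma$ on that segment. This gives (b). It also gives (a), since at least half of the segments have $M_a\le14\sigma$. ∎

## Appendix C: Proof of Lemma 9

We prove the bound separately for each of the two terms in the maximum defining $w(k)$.

*The block term.* The event $\phi|_U=\psi$ requires $\psi(U)\subseteq\mathcal S$, which has probability at most $\alpha^k$. Given $\mathcal S$, it prescribes $k$ values of $\tau$. Prescribing $j$ values in one block has probability at most $(b-j)!/b!\le(e/b)^j$. Hence
$$\sum_{|U|=k}\mu(U)\le\Big(\frac{em}k\Big)^k\Big(\frac{e\alpha}b\Big)^k=\Big(\frac{e^2m}{k\,\alpha^{-1}b}\Big)^k.$$

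*The drift term.* Let $\mu_1$ denote $\mu$ for $b=1$. Conditioning on $\tau$ gives $\mu(U)\le\mathbb E\,\mu_1(\tau(U))$. Since $\tau$ permutes the $k$-subsets of $[m]$, it suffices to treat $b=1$.

We use two binomial estimates, valid for $\alpha\le1/2$, $L\ge0$ and $d\ge1$:
$$\Pr(\mathrm{Bin}(n,\alpha)=m)\ge\frac c{\sqrt m},\qquad \Pr(\mathrm{Bin}(L,\alpha)=d-1)\le\frac C{\sqrt d}.$$
The first follows from Stirling's formula. The second follows from the bound $C/\sqrt{L\alpha}$ on the largest binomial probability when $L\alpha\ge d/4$, and from Chebyshev's inequality otherwise.

Write $U=\{i_1<\dots<i_k\}$, and put $i_0=0$, $i_{k+1}=m+1$ and $d_a=i_{a+1}-i_a$. Prescribing $s_{i_1},\dots,s_{i_k}$ places $k$ given points in $\mathcal S$. It also requires the $k+1$ intervals they delimit to contain exactly $d_0-1,\dots,d_k-1$ points of $\mathcal S$. Viewing $\mathcal S$ as an independent sample conditioned on its size, we get
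$$\mu_1(U)\le(C\alpha)^k\sqrt m\,\prod_{a=0}^kd_a^{-1/2}.$$

The largest $d_a$ is at least $m/(k+1)$, and there are $k+1$ choices for its index. The other $k$ gaps then determine $U$, and their sum is at most $m$. On that range the factor $\exp(k-\frac km\sum d_a)$, with the sum taken over those $k$ gaps, is at least one. Inserting it gives
$$\sum_{|U|=k}\mu_1(U)\le(k+1)^{3/2}(C\alpha)^ke^k\Big(\sum_{d\ge1}\frac{e^{-dk/m}}{\sqrt d}\Big)^k\le\big(C\alpha\sqrt{m/k}\big)^k,$$
because the inner sum is at most $\sqrt{\pi m/k}$. The right side equals $\big(Cm/(k\,\alpha^{-1}\sqrt{m/k})\big)^k$. ∎
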